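# A Dichotomy for Combinatorial Voter Control with Priced Bundles on Hereditary Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial voter control, an agent adds or deletes whole bundles of like-minded voters to make a given alternative win. For bundles that are balls in the swap distance, control by adding voters is known to be easy in single-crossing elections and hard in single-peaked ones. We allow each ball its own swap prices and its own radius, and we classify all hereditary restrictions on the preferences of the voters who may be added or deleted. One pattern, which we call a panorama, decides the complexity under the Plurality rule and the Condorcet rule. If the panoramas of a domain have bounded size, then control takes polynomial time. Otherwise it is NP-hard and W[2]-hard. For adding voters under Plurality, hardness also assumes that the domain is closed under inserting a unanimous top alternative. Under the Exponential Time Hypothesis, no P versus NP-hard dichotomy exists for unit prices and a common radius.

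## 1 Introduction

A campaign seldom reaches one voter at a time. An advertisement aimed at one kind of voter also moves those who think alike, and the audiences of different advertisements overlap. Bulteau, Chen, Faliszewski, Niedermeier, and Talmon [6] modeled this as *combinatorial voter control*. Each voter leads a bundle of voters, and an agent picks a few bundles whose participation makes a preferred alternative win.

Their work uncovered a surprising contrast. Suppose that a bundle consists of all voters within a given swap distance of its leader. Then control is tractable for single-crossing preferences, yet intractable for single-peaked ones, although both restrictions make ordinary voter control easy. What property of a preference domain is responsible for this? Which other domains have it?

Studying domains one by one cannot settle these questions, so we consider all *hereditary* domains together. These are the domains closed under deleting voters and alternatives. Following a suggestion from the conclusion of [6], we also let the distance vary. Each leader attaches a price to every pairwise comparison and attracts the voters whose disagreements with her are cheap enough in total. Thus, different campaigns may stress different comparisons. Our findings are as follows.

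- **One obstruction decides the complexity.** A *panorama* consists of two groups of preference orders such that, seen from any order of the first group, no order of the second lies on the way to another. If the panoramas of a hereditary domain have bounded size, then constructive control by adding or deleting voters is polynomial-time solvable under Plurality and Condorcet. Otherwise it is NP-hard. Here the domain restricts the voters who may be added or deleted, and hardness of adding voters under Plurality needs one more closure property.
- **The tractable domains are one-dimensional in a precise sense.** Their profiles split into boundedly many single-crossing parts, which can be swept simultaneously with bounded interaction between the visited and the unvisited orders. This structure theorem is the technical heart of the paper.
- **Some freedom in the distance is necessary.** For the plain swap distance with a common radius, there is a hereditary domain on which control is neither in P nor NP-hard, assuming the Exponential Time Hypothesis.

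*Related Work.* Election control goes back to Bartholdi, Tovey, and Trick [2]. Its non-combinatorial form was studied for single-peaked [3, 15], nearly single-peaked [14], and single-crossing [22] elections. The results closest to ours are the single-crossing algorithm and the single-peaked hardness result of Bulteau et al. [6]. The tractability result is a special case of our Theorem 1(i). Kellerhals et al. [19] treated deletion and destructive control under Plurality, restricting the bundles instead of the preferences. Hemaspaandra, Hemaspaandra, and Schnoor [16] proved a control dichotomy that ranges over voting rules. We know of no earlier one that ranges over preference domains. Hereditary domains are those definable by forbidden configurations [21]; see also the survey [13].

Several of our tools have earlier sources. Swap prices come from swap bribery [12], and betweenness of rankings from Kemeny and Snell [20]. Dynamic programming over unions of neighborhoods across a cut is due to Bui-Xuan, Telle, and Vatshelle [5]. Our templates are finite versions of indiscernible sequences [11], and the cases in Lemma 6 resemble the unavoidable traces of Balogh and Bollobás [1]. Padding by very long subdivisions was used by Makowsky and Mariño [23]. Finally, Dumas et al. [10] showed that graphs covered by few shortest paths have bounded pathwidth. Our structure theorem has a similar flavor, but for profiles such a cover does not suffice: unions of two single-crossing profiles are already hard.

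## 2 Preliminaries

We use $[z]$ for $\{1,\dots,z\}$ and $N$ for the size of an input. Voters are listed individually.

**Elections and Voting Rules.** An election has a set $C$ of alternatives and a collection of voters, each with a linear order over $C$. The first alternative of an order is its *favorite*. The Plurality winners are the alternatives that are the favorite of the most voters. A Condorcet winner is preferred to each other alternative by a strict majority.

A *profile* is a set $X$ of distinct orders over $C$. The profile of a collection of voters is the set of orders occurring in it. Let $\Pi$ be the set of unordered pairs of alternatives. We write $D(x,y)\subseteq\Pi$ for the set of pairs on which orders $x$ and $y$ disagree, so that $|D(x,y)|$ is their swap distance. For a set $Y$ of orders, $D(Y)$ is the set of pairs on which $Y$ is not unanimous.

**Betweenness and Panoramas.** We write $y\le_x z$ if $D(x,y)\subseteq D(x,z)$, that is, if $y$ lies between $x$ and $z$. Equivalently, $x$ agrees with $y$ on every pair of $D(y,z)$. The relation $\le_x$ is a partial order with least element $x$.

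**Definition 1 (Panoramas).** For $t\ge2$, a *$t$-panorama* in a profile $X$ is a pair $(A,B)$ of $t$-element subsets of $X$ such that $B$ is an antichain of $\le_a$ for every $a\in A$.

The sets $A$ and $B$ are necessarily disjoint. The second description of $\le_x$ gives the following.

**Observation 1.** *Let $Y,Z\subseteq X$ with $D(Y)\cap D(Z)=\emptyset$. Then all relations $\le_a$ with $a\in Y$ coincide on $Z$. If, in addition, $|Y|\ge t$ and $X$ has no $t$-panorama, then this partial order on $Z$ has no antichain of size $t$.*

**Domain Restrictions.** A *domain* is a class of profiles. It is *hereditary* if it is closed under renaming alternatives, deleting alternatives, and deleting orders. It is *top-closed* if it is closed under inserting a new alternative at the first position of all orders.

**Definition 2 (Narrow and wide domains).** A domain is *narrow* if, for some $t$, none of its profiles has a $t$-panorama. Otherwise it is *wide*.

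A profile is *single-crossing* if its orders can be listed so that each pair changes its ranking at most once [4]. The following domains are narrow.

- Single-crossing profiles and, for fixed $\ell$, subprofiles of profiles that are single-crossing on a tree [7] with at most $\ell$ leaves. Each $\le_a$ is covered by two, respectively $\ell$, chains.
- Profiles in which the alternatives are points in the plane and each order comes from a linear utility function. Turning the gradient of $a$ by up to $180^\circ$ in either direction gives two chains covering $\le_a$. This domain contains Condorcet cycles.
- Any narrow domain extended by a fixed number $c$ of arbitrary orders per profile. This raises $t$ by at most $c$.

For wide examples, fix a base order and some disjoint pairs that are adjacent in it. In a *star profile*, each order arises by swapping at most one of these pairs. Star profiles form a hereditary, top-closed, and wide domain. They are single-peaked, group-separable, and two-crossing [8], so these three domains are wide too.

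Unions of two single-crossing profiles also form a wide domain. Using $3t$ disjoint adjacent pairs, let $a_j$ swap $g_1,\dots,g_j$ and let $b_j$ swap $e_1,\dots,e_j,f_{j+1},\dots,f_t$. Both sequences are single-crossing, and together they form a $t$-panorama.

**Bundling Functions.** Our bundling functions are anonymous in the sense of [6]: voters with equal orders lead equal bundles and belong to the same bundles. Hence, we regard a bundling function as an explicitly given map $\kappa\colon X\to2^X$ with $x\in\kappa(x)$. For $T\subseteq X$, we put $\kappa(T)=\bigcup_{x\in T}\kappa(x)$. We call $\kappa$

- *full-$d$* if $\kappa(x)=\{y\in X: |D(x,y)|\le d\}$ for all $x$;
- *priced* if each $x$ has prices $\pi_x\colon\Pi\to\mathbb Z_{\ge0}$ and a radius $d_x\ge 0$ such that $\kappa(x)$ is the ball $\{y\in X:\sum_{e\in D(x,y)}\pi_x(e)\le d_x\}$;
- *monotone* if $z\in\kappa(x)$ and $y\le_x z$ imply $y\in\kappa(x)$.

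Full-$d$ functions are priced, and priced functions are monotone.

**Central Problems.** Let $\mathcal R$ be a voting rule and $\mathcal D$ a domain.

> $\mathcal R$-C-CC-AV on $\mathcal D$ (adding voters)
> **Input:** An election $(C,V)$, unregistered voters $W$ with profile $X\in\mathcal D$, a bundling function $\kappa$ on $X$, an alternative $p$, and an integer $k$.
> **Question:** Is there a set $T\subseteq X$ with $|T|\le k$ such that $p$ is an $\mathcal R$-winner after adding all voters of $W$ whose orders lie in $\kappa(T)$?

In $\mathcal R$-C-CC-DV (deleting voters), $X\in\mathcal D$ is the profile of $V$, and the voters with orders in $\kappa(T)$ are deleted. Membership in $\mathcal D$ is a promise. Note that for adding voters we restrict only $W$, whereas [6] restricts $V\cup W$. This makes our algorithms more general. Remark 1 discusses hardness under the stricter convention.

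**Complexity Assumptions.** W[2]-hardness [9] always refers to the parameter $k$. The Exponential Time Hypothesis (ETH) [17] states that 3SAT has no subexponential-time algorithm.

**Our Contributions.** Our main result is the following classification. Table 1 gives an overview.

**Theorem 1.** *Let $\mathcal D$ be a hereditary domain.*

*(i) If $\mathcal D$ is narrow, then C-CC-AV and C-CC-DV on $\mathcal D$ are polynomial-time solvable under both Plurality and Condorcet, for all monotone bundling functions.*

*(ii) If $\mathcal D$ is wide, then Condorcet-C-CC-AV, Condorcet-C-CC-DV, and Plurality-C-CC-DV on $\mathcal D$ are NP-hard and W[2]-hard, even for priced bundling functions. If $\mathcal D$ is also top-closed, then the same holds for Plurality-C-CC-AV.*

We do not assume that membership in $\mathcal D$ is decidable.

| Bundling functions | Narrow hereditary domains | Wide hereditary domains |
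|---|---|---|
| monotone or priced | P [Thm. 1(i)] | NP-hard, W[2]-hard† [Thm. 1(ii)] |
| full-$d$ | P [Thm. 1(i)] | Plurality-C-CC-AV can be intermediate under ETH [Thm. 4] |

*Table 1: Constructive control under Plurality and Condorcet. †For Plurality-C-CC-AV, the domain is assumed to be top-closed.*

## 3 Structure of Narrow Domains

Throughout this section, $X$ is a profile of $n$ orders without a $t$-panorama. We aim for the following decomposition.

**Definition 3 (Layouts).** A *layout* of $X$ is an enumeration $x_1,\dots,x_n$ of $X$ together with sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_n=\Pi$. Put $L_i=\{x_1,\dots,x_i\}$ and $R_i=X\setminus L_i$. The *left classes* at $i$ are the classes of orders of $L_i$ that agree outside $F_i$. The *right classes* at $i$ are the classes of orders of $R_i$ that agree on $F_i$. The layout has *width* at most $\omega$ if there are at most $\omega$ left classes and at most $\omega$ right classes at every $i$.

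### 3.1 Covering by Single-Crossing Profiles

A *path* is a sequence $u_0,\dots,u_\ell$ of distinct orders of $X$ such that the sets $D(u_{j-1},u_j)$ are pairwise disjoint. In other words, it is a single-crossing sequence. Every chain of some $\le_a$, listed increasingly, is a path.

The $j$th *step* of a path goes from $u_{j-1}$ to $u_j$ and *carries* the pairs in $D(u_{j-1},u_j)$. For a set $J$ of steps, $D(J)$ is the set of pairs they carry. If some steps are *cut*, then the maximal sequences of consecutive uncut steps are called *runs*. Each run is itself a path.

Suppose that step $j$ carries a pair $e$ on which a set $Y$ of orders is unanimous. Then $e$ points *forward* for $Y$ if $Y$ agrees with $u_j$ on $e$, and *backward* otherwise.

**Lemma 1.** *Let $Y\subseteq X$ with $|Y|=t$. In every path, one can cut at most $t-2$ steps so that no run carries both a forward and a backward pair for $Y$.*

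*Proof.* Scan the path. Cut the current step whenever the steps after the previous cut, including the current one, carry pairs of both kinds. No run then carries both kinds.

Suppose that steps $j_1<\dots<j_{t-1}$ are cut. Any two orders of $B=\{u_0,u_{j_1},\dots,u_{j_{t-1}}\}$ differ on a forward pair and on a backward pair. Each $a\in Y$ agrees with the later order on the former and with the earlier order on the latter, so the two are incomparable in $\le_a$. Thus $(Y,B)$ is a $t$-panorama, a contradiction. ∎

The *core* of a path consists of all its steps except the first $t-1$ and the last $t-1$. After a few cuts, sharing a single pair with the core forces a containment.

**Lemma 2.** *Let $J$ and $K$ be paths. One can cut at most $2t-4$ steps of $K$ so that every run $I$ sharing a pair with the core of $J$ satisfies $D(I)\subseteq D(J)$.*

*Proof.* We may assume that the core is nonempty. Apply Lemma 1 to $K$ twice, with the set $Y^-$ of the first $t$ orders of $J$ and with the set $Y^+$ of its last $t$ orders.

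Suppose that a run carries a pair $e$ of the core and a pair $f\notin D(J)$. Each of $Y^-$ and $Y^+$ is unanimous on $e$ and on $f$. The two sets disagree with each other on $e$ and agree on $f$. Hence, for one of them, $e$ and $f$ point in different directions. This contradicts the choice of the cuts. ∎

**Lemma 3.** *For some $y\in X$, the partial order $\le_y$ can be partitioned into $t^{O(t)}$ chains.*

*Proof.* Put $\rho(\ell)=t+t\ell^t$. We first show that any $\rho(\ell)$ orders of $X$ include a path with $\ell$ orders. Suppose not, and set aside a set $A$ of $t$ of them. Color each of the others by its heights among these orders in the partial orders $\le_a$, $a\in A$. There are at most $\ell^t$ colors, so some $t$ orders share a color. They form a $t$-panorama with $A$, a contradiction.

If $|X|<\rho(3t)$, the lemma is trivial. Otherwise, choose a path $J$ with $3t$ orders that minimizes $|D(J)|$, and let $Y$ be the set of its middle $t$ orders. Partition $X$ into classes of orders that agree on $D(Y)$.

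We claim that there are fewer than $\rho(6t^2)$ classes. If not, there is a path $K$ of $6t^2$ orders from different classes. Each of its steps carries a pair of $D(Y)$ and hence shares a pair with the core of $J$. Lemma 2 splits $K$ into at most $2t-3$ subpaths. One of them, $I$, has more than $3t$ orders, and it satisfies $D(I)\subseteq D(J)$. The first $3t$ orders of $I$ form a path that carries a proper subset of $D(J)$. This contradicts the choice of $J$ and proves the claim.

Fix $y\in Y$. By Observation 1 and Dilworth's theorem, each class is a union of fewer than $t$ chains of $\le_y$. So $t\rho(6t^2)$ chains suffice. ∎

### 3.2 Synchronizing the Chains

We can find $y$ and its chains in polynomial time by computing a minimum chain partition for each order of $X$. Remove $y$ from its chain and prepend it to every nonempty chain. This gives paths $K_1,\dots,K_q$ with $q\le t^{O(t)}$, all starting at $y$. Each order other than $y$ is the end of exactly one step, and we identify it with that step. A pair is carried by at most one step of each path.

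For a set $\Sigma$ of steps, the *$\Sigma$-runs* are the runs of $K_1,\dots,K_q$ after cutting $\Sigma$. There are at most $|\Sigma|+q$ of them. A set $F\subseteq\Pi$ is *$\Sigma$-closed* if every $\Sigma$-run $I$ satisfies $D(I)\subseteq F$ or $D(I)\cap F=\emptyset$. Closedness is preserved by enlarging $\Sigma$ and by Boolean combinations.

The difficulty is that overlaps propagate: one run shares a pair with a second, the second shares another pair with a third, and so on. The next lemma confines this propagation with boundedly many cuts.

**Lemma 4.** *Let $z_1,\dots,z_t$ be consecutive orders of some $K_h$, and put $P=D(y,z_1)$ and $Q=D(y,z_t)$. One can compute in polynomial time a set $\Sigma$ of at most $\beta=(4tq)^{q+1}$ steps and a $\Sigma$-closed set $F$ with $P\subseteq F\subseteq Q$.*

*Proof.* We construct sets $\Sigma_0\subseteq\dots\subseteq\Sigma_q$.

To get $\Sigma_0$, apply Lemma 1 with $Y=\{z_1,\dots,z_t\}$ to all $q$ paths. Since the paths start at $y$, pairs in $P$ point forward and pairs outside $Q$ point backward. Thus every $\Sigma_0$-run that carries a pair of $P$ carries only pairs of $Q$.

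To get $\Sigma_{r+1}$ from $\Sigma_r$, do the following for every $\Sigma_r$-run $J$. Cut all steps of $J$ outside its core, and make the cuts of Lemma 2 for $J$ in all $q$ paths. Every $\Sigma_{r+1}$-run inside $J$ now lies in the core of $J$. This yields:

> $(*)$ If two $\Sigma_{r+1}$-runs $I$ and $I'$ share a pair, and $J$ is the $\Sigma_r$-run containing $I$, then $D(I')\subseteq D(J)$.

We have $|\Sigma_0|+q\le tq$ and $|\Sigma_{r+1}|+q\le4tq\,(|\Sigma_r|+q)$. So $\Sigma=\Sigma_q$ has at most $\beta$ steps.

Call a $\Sigma$-run *reachable* if it carries a pair of $P$ or, recursively, shares a pair with a reachable run. Let $F$ consist of $P$ and all pairs carried by reachable runs. Then $F$ is $\Sigma$-closed, and it remains to show that $F\subseteq Q$.

For a $\Sigma$-run $I$, let $I^{(r)}$ be the $\Sigma_r$-run containing it. A *certificate* for $I$ is a sequence $J_0,\dots,J_r$ of runs on pairwise different paths such that each $J_s$ is a $\Sigma_s$-run, $J_r=I^{(r)}$, and
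$$Q\supseteq D(J_0)\supseteq D(J_1)\supseteq\dots\supseteq D(J_r).$$
It suffices to find a certificate for every reachable run. If $I$ carries a pair of $P$, then $I^{(0)}$ alone is one.

Now let $I$ have a certificate $J_0,\dots,J_r$, and let $I'$ share a pair $e$ with $I$. Every $J_s$ carries $e$. There are two cases.

- If $I'$ lies on the same path as some $J_s$, then both contain the unique step of this path that carries $e$. Hence $J_s=I'^{(s)}$, and $J_0,\dots,J_s$ is a certificate for $I'$.
- Otherwise $r+2\le q$. Applying $(*)$ to $I^{(r+1)}$ and $I'^{(r+1)}$ gives $D(I'^{(r+1)})\subseteq D(J_r)$. Appending $I'^{(r+1)}$ yields a certificate for $I'$. ∎

**Theorem 2.** *Fix $t\ge2$. Every profile without a $t$-panorama has a layout of width at most $2^{t^{O(t)}}$, and such a layout can be computed in polynomial time.*

*Proof.* We may assume that $n\ge2$. Consider one path $K_h=(u_0,\dots,u_\ell)$. For each $j\ge0$ with $jt+t-1\le\ell$, Lemma 4 gives a set $G_{h,j}$ that is closed for at most $\beta$ cuts and satisfies
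$$D(y,u_{jt})\subseteq G_{h,j}\subseteq D(y,u_{jt+t-1}).$$
These sets increase with $j$. For $e\in\Pi$, let $\lambda_h(e)$ be the number of them that do not contain $e$. If step $s$ of $K_h$ carries a pair $e$ with $\lambda_h(e)=j$, then $(j-1)t<s<(j+1)t$. So each value of $\lambda_h$ occurs on fewer than $2t$ steps of $K_h$.

Put $\lambda(e)=(\lambda_1(e),\dots,\lambda_q(e))$, and compare these vectors lexicographically. For each $x\ne y$, choose a pair $e_x$ carried by the step $x$. Let $x_1=y$, and sort the other orders by $\lambda(e_x)$. Set $F_0=F_1=\emptyset$, $F_n=\Pi$, and
$$F_i=\{e\in\Pi:\lambda(e)\le\lambda(e_{x_i})\}\qquad\text{for }1<i<n.$$

At $i\in\{0,1,n\}$, each side has at most one class. So let $1<i<n$. The set $F_i$ is a Boolean combination of at most $2q$ sets $G_{h,j}$, two for each $h$. Let $\Sigma$ consist of their cuts and of the at most $2tq$ steps $x$ with $\lambda(e_x)=\lambda(e_{x_i})$. Then $|\Sigma|\le2q(\beta+t)$, and $F_i$ is $\Sigma$-closed.

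Consider the orders that end the steps of one $\Sigma$-run $I$.

- If $D(I)\subseteq F_i$, each such order $x$ has $\lambda(e_x)<\lambda(e_{x_i})$. These orders lie in $L_i$ and agree outside $F_i$, so they belong to one left class.
- If $D(I)\cap F_i=\emptyset$, they lie in $R_i$ and agree on $F_i$, so they belong to one right class.

Only $y$ and the members of $\Sigma$ remain. Hence there are at most $2|\Sigma|+q+1\le2^{t^{O(t)}}$ classes. ∎

## 4 Complexity for Narrow and Wide Domains

### 4.1 Narrow Domains

Theorem 1(i) follows from Theorem 2 and the first part of the next result. The second part is needed in Section 5.

**Theorem 3.** *Given a layout of $X$ of width $\omega$, both C-CC-AV and C-CC-DV can be solved under Plurality and Condorcet*

*(i) in $N^{O(t\omega^2)}$ time if $\kappa$ is monotone and $X$ has no $t$-panorama, and*

*(ii) in $N^{O(\omega^2)}$ time if $\kappa$ is full-$d$ for some $d$.*

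*Proof.* For $T\subseteq X$, define
$$\mathrm{out}_i=\kappa(T\cap L_i)\cap R_i,\qquad \mathrm{in}_i=\kappa(T\cap R_i)\cap L_i .$$

*Counting the sets.* Let $I$ be a left class and $J$ a right class at $i$. Then $D(I)\subseteq F_i$ and $D(J)\cap F_i=\emptyset$. We bound the number of values that $\kappa(T\cap I)\cap J$ takes as $T$ varies.

In case (i), there are at most $2^{t-1}$ values if $|I|<t$. If $|I|\ge t$, then by Observation 1 every value is a down-set of one fixed partial order on $J$ that has no antichain of size $t$. A down-set is determined by its maximal elements, so there are at most $(n+1)^{t}$ values.

In case (ii), for $b,b'\in J$ the difference $|D(a,b)|-|D(a,b')|$ is the same for all $a\in I$. Hence the sets $\kappa(a)\cap J$ are nested, and there are at most $n+1$ values.

Combining all pairs $(I,J)$, the set $\mathrm{out}_i$ takes at most $(n+1)^{t\omega^2}$ values in case (i) and at most $(n+1)^{\omega^2}$ values in case (ii). The same argument applies to $\mathrm{in}_i$.

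*The dynamic program.* Let $U_i=\kappa(x_i)$ if $x_i\in T$, and $U_i=\emptyset$ otherwise. Then $\mathrm{out}_0=\mathrm{in}_n=\emptyset$ and
$$\mathrm{out}_i=(\mathrm{out}_{i-1}\cup U_i)\cap R_i,\qquad \mathrm{in}_{i-1}=(\mathrm{in}_i\cup U_i)\cap L_{i-1}.\tag{1}$$
These recurrences let us list all possible values within the claimed time.

Build a directed graph with layers $0,\dots,n$. A node in layer $i$ holds a value of $\mathrm{out}_i$, a value of $\mathrm{in}_i$, and some counters in $\{0,\dots,N\}$ described below. An arc from layer $i-1$ to layer $i$ records whether $x_i\in T$ and must obey (1). It costs one if $x_i\in T$ and zero otherwise.

Along any path through all layers, forward induction for $\mathrm{out}_i$ and backward induction for $\mathrm{in}_i$ show that the stored sets are the true ones for the recorded $T$. Moreover, $x_i\in\kappa(T)$ if and only if $x_i\in\mathrm{out}_{i-1}\cup U_i\cup\mathrm{in}_i$. So the arc determines how many of the controllable voters with order $x_i$ participate. When adding voters, the registered voters only contribute known constants to the tallies.

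*Condorcet.* Keep one counter for each left and each right class, holding the number of its participating voters. Each left class at $i$ is a union of left classes at $i-1$ and possibly $\{x_i\}$. Each right class at $i-1$ is a union of right classes at $i$ and possibly $\{x_i\}$. Arcs must obey the resulting equations, which force all counters to be correct.

For each $c\ne p$, there is one $i$ with $\{p,c\}\in F_i\setminus F_{i-1}$. Every left class at $i-1$ and every right class at $i$ is unanimous on this pair. Thus an arc into layer $i$ determines the result of the contest between $p$ and $c$. We keep the arc only if $p$ wins all such contests.

*Plurality.* Try every final score $s$ of $p$. We must verify that $p$ scores exactly $s$ and that nobody scores more. Alternatives that are not a favorite in $X$ are checked directly.

Call an alternative *open* at $i$ if it is a favorite both in $L_i$ and in $R_i$. Two different alternatives cannot both be favorites in the same left class $I$ and the same right class $J$, because their pair would lie in $D(I)\cap D(J)$. So at most $\omega^2$ alternatives are open. Keep a counter for the points that each of them receives from $L_i$. Check the score of an alternative on the arc for the last order that has it as its favorite.

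For both rules, the instance is a yes-instance if and only if some path through all layers has cost at most $k$. ∎

### 4.2 Wide Domains

A wide domain contains large panoramas, but a polynomial-time reduction has to construct them. Ramsey's theorem makes this possible.

An *indexed panorama* of size $z$ consists of orders $a_1,\dots,a_z,b_1,\dots,b_z$ and the following witnesses:

- for $h,i,j\in[z]$ with $i\ne j$, a pair $e(h,i,j)\in D(a_h,b_i)\setminus D(a_h,b_j)$;
- for $h<h'$, a pair $f(h,h')\in D(a_h,a_{h'})$.

Every $z$-panorama can be indexed, and the witnesses certify that the orders form a panorama. List the two members of each witness in some order. An expression such as "the first member of $e(h,i,j)$" is a *name*. A *fact* says that two names denote the same alternative, or that some $a_h$ or $b_h$ prefers one named alternative to another. A fact involves at most seven indices.

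An indexed panorama is *homogeneous* if all its alternatives have names and the truth of each fact depends only on its form and on the relative order of its indices. The resulting truth table is its *template*. There are finitely many templates. Up to renaming, a template $\tau$ admits at most one homogeneous indexed panorama $X_z(\tau)$ of each size $z$.

**Lemma 5.** *For every wide hereditary domain $\mathcal D$, there is a template $\tau$ such that $X_z(\tau)$ exists and belongs to $\mathcal D$ for all $z\ge2$. It can be constructed in time polynomial in $z$.*

*Proof.* Take a large indexed panorama in $\mathcal D$. Color each set of at most seven indices by the truth values of all facts on it, after renumbering it increasingly. By Ramsey's theorem, if the panorama is large enough, there are $z$ indices whose subsets of each size up to seven have one color. Keep only the orders with these indices and the alternatives having a name that uses only these indices. The result is homogeneous and lies in $\mathcal D$.

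Some template $\tau$ arises for infinitely many $z$, and by further restriction it arises for all $z$. The profile $X_z(\tau)$ has $O(z^3)$ names, and we read off their equalities and rankings from the fixed table $\tau$. ∎

Next, we show that balls can cut arbitrary subsets out of a homogeneous panorama.

**Lemma 6.** *Let $r,s\ge2$ and $z=r+s+2$. In $X_z(\tau)$, put $A=\{a_1,\dots,a_r\}$ and $B=\{b_{r+2},\dots,b_{z-1}\}$.*

*(i) For every $a\in A$ and every nonempty $S\subseteq B$, one can compute in polynomial time prices in $\{0,1\}$ and a radius such that the ball around $a$ meets $B$ exactly in $S$.*

*(ii) The set $B$ is unanimous on each $f(h,h')$ with $h<h'\le r$. Either it agrees with $a_h$ on all these pairs, or it agrees with $a_{h'}$ on all of them.*

*Proof.* Part (ii) is immediate from homogeneity. For part (i), let $a=a_h$, and let $j$ and $l$ range over the indices of $B$. A family of pairs $(g_j)$ has *pattern* $(\alpha_1,\alpha_2,\alpha_3)$ if the indicator of $g_j\in D(a,b_l)$ equals $\alpha_1$ for $l<j$, $\alpha_2$ for $l=j$, and $\alpha_3$ for $l>j$.

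The indicator of $e(h,i,i')\in D(a,b_l)$ has the same value for all $h<i<l<i'$. If this value is $1$, then $g_j=e(h,r+1,j)$ has pattern $(1,0,1)$ or $(1,0,0)$. If it is $0$, then $g_j=e(h,j,z)$ has pattern $(0,1,0)$ or $(1,1,0)$.

Arguing in the same way for $h<i'<l<i$, one of the families $e(h,z,j)$ and $e(h,j,r+1)$ has pattern $(1,0,1)$, $(0,0,1)$, $(0,1,0)$, or $(0,1,1)$. We distinguish three cases. All pairs not mentioned get price zero.

- *Some family has pattern $(0,1,0)$.* Give price one to each $g_j$ with $b_j\notin S$, and use radius $0$.
- *Some family has pattern $(1,0,1)$.* Give price one to each $g_j$ with $b_j\in S$, and use radius $|S|-1$.
- *Neither pattern occurs.* For consecutive indices $j,j+1$ of $B$, the first family supplies a pair that lies in $D(a,b_l)$ exactly for $l\le j$. Give it price one if $b_j\notin S$ and $b_{j+1}\in S$. The second family supplies a pair that lies in $D(a,b_l)$ exactly for $l>j$. Give it price one if $b_j\in S$ and $b_{j+1}\notin S$. Along $B$, the priced distance from $a$ now drops by one on entering $S$, rises by one on leaving $S$, and is otherwise constant. Use its common value on $S$ as the radius. ∎

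*Proof of Theorem 1(ii).* We reduce from the following problem, which is NP-hard and W[2]-hard with respect to $k$ [9].

> Set Cover
> **Input:** A universe of $s$ elements, a family of $r$ subsets of it, and an integer $k$.
> **Question:** Do at most $k$ of the subsets cover the universe?

We assume that $r,s\ge2$, that the subsets are nonempty, and that each element lies in one of them.

Take $A$ and $B$ from Lemmas 5 and 6. Identify $A$ with the subsets and $B$ with the elements. The bundle of $a\in A$ is a ball that meets $B$ in the corresponding subset. Every other order gets unit prices and radius zero. A leader from $B$ can be replaced by a subset containing it. Therefore, the Set Cover instance is a yes-instance if and only if $B\subseteq\kappa(T)$ for some $T$ with $|T|\le k$.

We create one voter for each order of $A$ and $M=2r+2$ voters for each order of $B$. All reductions keep $k$ and run in polynomial time.

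*Adding voters under Plurality.* Let these voters form $W$, and insert a new alternative $p$ on top of their orders. This is allowed because $\mathcal D$ is top-closed, and it changes no set $D(x,x')$. Register $Ms$ voters with a common favorite other than $p$. Then $p$ wins if and only if at least $Ms$ voters are added. As $M>r$, this happens if and only if $B\subseteq\kappa(T)$.

*Adding voters under Condorcet.* Again let these voters form $W$, with no new alternative. By Lemma 6(ii), there are alternatives $p$ and $w$ such that all of $B$ prefers $p$ to $w$. Register $|W|+1$ voters whose orders start with $p\succ w$, and $|W|+Ms-r$ voters whose orders start with $w\succ p$. Then $p$ always beats every alternative other than $w$, and it initially trails $w$ by $Ms-r-1$ votes.

If $B\subseteq\kappa(T)$, the added voters improve this margin by at least $Ms-r$, and $p$ wins. Otherwise they improve it by at most $M(s-1)+r=Ms-r-2$, and $p$ loses.

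*Deleting voters.* Now all voters must fit into the domain. We arrange for one more order $u$, with favorite $p$, such that

(a) all of $B$ prefers one fixed alternative $w$ to $p$, and

(b) $u$ lies in no bundle of a leader from $A$.

To this end, apply Lemma 6 with sizes $2r$ and $2s$, obtaining sets $A'$ and $B'$. While all orders of $A'\cup B'$ have the same favorite, delete that alternative. This changes no set $D(x,x')$. One of three cases then applies.

1. *Two orders of $B'$ have different favorites.* Call these favorites $p$ and $w$ in such a way that at least $s$ orders of $B'$ prefer $w$ to $p$. Let $B$ consist of $s$ such orders, let $u\in B'$ have favorite $p$, and let $A$ be any $r$ orders of $A'$. Since $u\in B'\setminus B$, the balls of Lemma 6(i) avoid $u$.
2. *All of $B'$ and at least $r$ orders of $A'$ have favorite $w$.* Let $A$ consist of $r$ such orders of $A'$, let $B$ be any $s$ orders of $B'$, and let $u$ have a favorite $p\ne w$. For each $a\in A$, the pair $g_a=\{p,w\}$ is ranked one way by $\{a\}\cup B$ and the other way by $u$.
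3. *All of $B'$ has favorite $w$, and some $r+1$ orders of $A'$ do not.* Let $B$ be any $s$ orders of $B'$. Among these $r+1$ orders, let $u$ be the last one if $B'$ agrees with the smaller index in Lemma 6(ii), and the first one otherwise. The other $r$ orders form $A$. For each $a\in A$, the $f$-witness $g_a$ of $a$ and $u$ is ranked one way by $\{a\}\cup B$ and the other way by $u$.

In cases 2 and 3, set the price of $g_a$ for leader $a$ to $d_a+1$. This expels $u$ from the ball without changing the distances to $B$. Thus (a) and (b) hold in every case, and $A\cup B\cup\{u\}\in\mathcal D$.

Let $V$ consist of the voters for $A$ and $B$ and of $r+1$ voters with order $u$, where $\kappa(u)=\{u\}$. If there is a cover of size at most $k$, then deleting its bundles leaves $r+1$ voters with favorite $p$ and at most $r$ other voters. So $p$ wins under both rules.

Conversely, suppose that some order of $B$ survives. Its $M$ voters outnumber the $2r+1$ voters for $A\cup\{u\}$. By (a), $p$ loses to $w$ in their contest, and $p$ has fewer Plurality points than the favorite of the surviving order. Hence every solution $T$ satisfies $B\subseteq\kappa(T)$. ∎

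**Remark 1 (Restricting the registered voters).** Suppose that a wide hereditary domain is closed under the following operation: prefix two new alternatives $p\succ w$ to all orders, and add one suitable order starting with $w\succ p$. Then both adding problems stay hard for priced bundles when the profile of $V\cup W$ must lie in the domain. Indeed, register $Ms$ voters (Plurality) or $Ms-1$ voters (Condorcet) with the extra order. Then $p$ wins if and only if at least $Ms$ voters are added. Star profiles are closed under this operation, so this covers single-peaked, group-separable, and two-crossing elections.

**Remark 2 (Top-closedness cannot simply be dropped).** Sets of cyclic shifts of one order form a hereditary domain. It is wide, because each shift disagrees with all others on the pair formed by its first and last alternative. However, at most one order has favorite $p$. So a minimal solution of Plurality-C-CC-AV uses at most one bundle, and the problem is in P.

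The templates also show that the boundary in Theorem 1 has a finite description.

**Corollary 1.** *There are finitely many wide hereditary domains such that every wide hereditary domain includes one of them. Moreover, it is decidable whether the domain defined by a given finite list of forbidden subprofiles is narrow.*

*Proof.* Consider the fixed finite set of templates $\tau$ for which all $X_z(\tau)$ exist. For each of them, take the domain of all subprofiles of the profiles $X_z(\tau)$. Lemma 5 gives the first claim.

An occurrence of a forbidden profile with $n'$ orders and $m'$ alternatives involves at most $n'+3m'$ indices. By homogeneity, it occurs in some $X_z(\tau)$ if and only if it occurs in $X_{n'+3m'}(\tau)$. The given domain is narrow if and only if there is such an occurrence for every $\tau$ in our set. ∎

## 5 Full-$d$ Bundling Functions

Theorem 1(i) applies to the full-$d$ bundles of [6], whereas Theorem 1(ii) uses individual prices and radii. Under ETH, no other dividing line gives a dichotomy for full-$d$ bundles.

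**Theorem 4.** *Assume ETH. There is a hereditary and top-closed domain on which Plurality-C-CC-AV with full-$d$ bundling functions, where $d$ is part of the input, is neither polynomial-time solvable nor NP-hard.*

*Proof.* Let $H$ be a graph with $r$ vertices and maximum degree at most three. Put $\sigma=2^{\lceil\sqrt r\rceil}$, and obtain $G$ by subdividing each edge of $H$ with $2\sigma$ new vertices.

We encode $G$ as in the single-peaked construction of [6]. Take a base order with disjoint adjacent pairs, one for each vertex of $G$, and identify the pairs with the vertices. For each set $S$ that is a single vertex or an edge, let $x_S$ arise by swapping the pairs in $S$. Let $\mathcal D^*$ be the smallest hereditary and top-closed domain that contains these profiles for all $H$.

*The problem is not in P.* Under ETH, Vertex Cover on graphs such as $H$ has no $2^{o(r)}$-time algorithm [17, 18]. The subdivision increases the minimum size of a vertex cover by exactly $\sigma|E(H)|$.

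Create one unregistered voter for each vertex of $G$ and $M=|V(G)|+1$ unregistered voters for each edge, all with a new alternative $p$ on top. Register $M|E(G)|$ voters with a common favorite other than $p$, and let $d=1$. The bundle of a vertex consists of itself and its edges. The bundle of an edge consists of itself and its endpoints. Alternative $p$ wins if and only if the voters of all edges are added. This is possible with $k$ bundles if and only if $G$ has a vertex cover of size at most $k$. The instance has size $2^{O(\sqrt r)}$, so a polynomial-time algorithm would contradict ETH.

*The problem is not NP-hard.* It suffices to solve it in quasi-polynomial time. Let $X\in\mathcal D^*$ have $n$ orders. If $n\le8$, use brute force.

Each order of $X$ arises from a common base order by swapping a set $S$ that is empty, a vertex, or an edge of some graph $G$ as above. Every vertex lies in at most four such sets. So for $n\ge9$ the base order is the majority relation of $X$. From it we recover the sets $S$ and the subgraph $G'$ of $G$ that they form, which has at most $n$ edges and $2n$ vertices.

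If $G'$ has a cycle, then $n>2^{\sqrt r}$, and deleting the $r<\log_2^2n$ vertices of $H$ destroys all cycles. In any case, we can find in $n^{O(\log^2n)}$ time a set of at most $\log_2^2 n$ vertices whose deletion leaves a forest. List these vertices first. Then list each tree by taking a centroid and recursing on the remaining components one after another. As degrees are at most three and the recursion has depth $O(\log n)$, only $O(\log^2n)$ edges leave any prefix of the list.

Sort the orders $x_S$ by the last vertex of $S$, with the empty set first. For $0<i<n$, let $F_i$ be the prefix of the list that ends at the last vertex of the $i$th order, or the empty set if that order swaps nothing. There is only one left class at $i$. An order of $R_i$ can differ from the base order on $F_i$ only if its set contains that last vertex or is an edge leaving the prefix. Hence the layout has width $O(\log^2n)$, and Theorem 3(ii) solves the instance in $N^{O(\log^4N)}$ time. ∎

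## 6 Conclusion

For priced and for monotone bundles, the size of panoramas separates the easy hereditary domains from the hard ones. For Plurality-C-CC-AV, we proved this only for top-closed domains. Remark 2 shows that the remaining domains need a different criterion, and we leave their classification open.

The degree of our polynomial is bounded only by $2^{t^{O(t)}}$. Can control be solved in $N^{O(t)}$ time on profiles without a $t$-panorama? A first step would be a polynomial bound in Lemma 3.

Finally, Theorem 4 concerns P versus NP-hardness only. It leaves room for a classification of full-$d$ bundles into fixed-parameter tractable and W[1]-hard domains with respect to the solution size.

## References

[1] J. Balogh and B. Bollobás. Unavoidable traces of set systems. *Combinatorica*, 25, 2005.

[2] J. J. Bartholdi III, C. A. Tovey, and M. A. Trick. How hard is it to control an election? *Mathematical and Computer Modelling*, 16(8–9):27–40, 1992.

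[3] F. Brandt, M. Brill, E. Hemaspaandra, and L. A. Hemaspaandra. Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. *Journal of Artificial Intelligence Research*, 53:439–496, 2015.

[4] R. Bredereck, J. Chen, and G. J. Woeginger. A characterization of the single-crossing domain. *Social Choice and Welfare*, 41, 2013.

[5] B.-M. Bui-Xuan, J. A. Telle, and M. Vatshelle. Boolean-width of graphs. *Theoretical Computer Science*, 412, 2011.

[6] L. Bulteau, J. Chen, P. Faliszewski, R. Niedermeier, and N. Talmon. Combinatorial voter control in elections. *Theoretical Computer Science*, 589:99–120, 2015. arXiv:1406.6859.

[7] A. Clearwater, C. Puppe, and A. Slinko. The single-crossing property on a tree. arXiv:1410.2272, 2014.

[8] A. Constantinescu and R. Wattenhofer. Voting in two-crossing elections. arXiv:2205.00474, 2022.

[9] R. G. Downey and M. R. Fellows. *Fundamentals of Parameterized Complexity*. Springer, 2013.

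[10] M. Dumas, F. Foucaud, A. Perez, and I. Todinca. On graphs coverable by $k$ shortest paths. arXiv:2206.15088, 2022.

[11] A. Ehrenfeucht and A. Mostowski. Models of axiomatic theories admitting automorphisms. *Fundamenta Mathematicae*, 43, 1956.

[12] E. Elkind, P. Faliszewski, and A. Slinko. Swap bribery. In *Proc. SAGT*, 2009. arXiv:0905.3885.

[13] E. Elkind, M. Lackner, and D. Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092, 2022.

[14] P. Faliszewski, E. Hemaspaandra, and L. A. Hemaspaandra. The complexity of manipulative attacks in nearly single-peaked electorates. *Artificial Intelligence*, 207, 2014.

[15] P. Faliszewski, E. Hemaspaandra, L. A. Hemaspaandra, and J. Rothe. The shield that never was: Societies with single-peaked preferences are more open to manipulation and control. *Information and Computation*, 209, 2011.

[16] E. Hemaspaandra, L. A. Hemaspaandra, and H. Schnoor. A control dichotomy for pure scoring rules. In *Proc. AAAI*, 2014.

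[17] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[18] D. S. Johnson and M. Szegedy. What are the least tractable instances of max independent set? In *Proc. SODA*, 1999.

[19] L. Kellerhals, V. Korenwein, P. Zschoche, R. Bredereck, and J. Chen. On the computational complexity of variants of combinatorial voter control in elections. In *Proc. TAMC*, 2017. arXiv:1701.05108.

[20] J. G. Kemeny and J. L. Snell. *Mathematical Models in the Social Sciences*. Ginn, 1962.

[21] M.-L. Lackner and M. Lackner. On the likelihood of single-peaked preferences. *Social Choice and Welfare*, 48, 2017.

[22] K. Magiera and P. Faliszewski. How hard is control in single-crossing elections? In *Proc. ECAI*, 2014.

[23] J. A. Makowsky and J. P. Mariño. Tree-width and the monadic quantifier hierarchy. *Theoretical Computer Science*, 303, 2003.
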